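# THE MINIMAX EXPONENT OF OFF-POLICY EVALUATION FOR LONG DIALOGUES WITH FINITE-DIMENSIONAL HIDDEN USER TRAITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two users who want the same thing can answer the same question differently, and a log does not record why. We study how well $n$ logged conversations evaluate a new assistant when each user has a hidden $d$-dimensional trait. We assume a correctly specified user model that is analytic in the trait. The trait distribution is arbitrary and unknown, and replies may depend on the whole history. Suppose the logging assistant identifies the trait and gathers Fisher information about it at a steady rate, the target gathers at most $C\ge1$ times as much, and the horizon exceeds a fixed power of $\log n$. Then the target's value can be estimated with error $n^{-1/(2C)}(\log n)^{O(d)}$, with a valid confidence interval. The bound does not grow with the horizon and needs no overlap, logged propensities or shared utterance realizer. The exponent is optimal, for the worst-case reward, in every such model and for every pair of steady assistants whose information ratio is $C$ at an interior trait. It is already optimal for the success rate of a majority vote. For mixtures of arbitrarily many finite MDPs with uniformly positive transitions and stationary policies, $C$ is the largest per-user occupancy ratio. The marginalised importance weight thus moves from the constant to the exponent.

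## 1 INTRODUCTION

Whether another question is worth asking depends on who is answering. Some users are precise, while others often give misleading answers. Such traits last for a whole conversation, and nobody labels them. An assistant's value is an average over this unknown population.

Anonymous (2026) propose IM-DR for comparing clarification controllers from logs. It weights a compact belief state and corrects a user model with logged rewards. Their bias bound contains an abstraction error that more logs do not reduce, their intervals lose coverage under policy shift, and identification requires a shared utterance realizer. Their testbed also contains one reason why a short state can fail. Each user has a private probability of answering misleadingly, so earlier answers remain informative about later ones even when the intent is known.

This raises a basic question. If we know how each kind of user behaves, but not which users we have, which assistants can the logs evaluate, and at what cost? Trajectory importance sampling can cost exponentially in the horizon. Guarantees for latent MDPs can cost exponentially in the number of user types (Kwon et al., 2024), and here there is a continuum of types.

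We answer the question for long conversations, analytic user models and logging assistants that learn about the user at a steady rate. Let $C\ge 1$ bound the ratio between the Fisher information that the target and the logger gather about the trait. Accuracy $\varepsilon$ then takes about

$$\varepsilon^{-2C}$$

conversations, up to logarithmic factors. Theorem 5.5 gives the upper bound for any history-dependent target within this information budget. Theorem 5.6 gives the lower bound for the worst-case reward. It applies to any model in the class and any two steady assistants that attain the ratio at an interior trait.

Overlap plays no part in the exponent. A deterministic logger evaluates, at nearly the parametric rate, every assistant that learns no more about the user than it does. In the other direction, a logger that asks on a random half of its turns can need about $\varepsilon^{-4}$ conversations to evaluate an assistant that always asks, although its propensities are known (Section 6).

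## 2 Background and Notation

**Conversations with a hidden trait.** A user has a trait $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$. An intent $z$ and an opening message are drawn from a fixed known law. At turn $t\le T$, an assistant $\sigma$ draws an utterance $y_t\sim\sigma(\cdot\mid h_t)$ given the history $h_t$. The utterance may include a dialogue act. The user replies $u_t\sim p_\theta(\cdot\mid x_t)$, where $x_t=(z,h_t,y_t)$. Intents, utterances and replies lie in countable sets. Shorter conversations are padded with empty turns. We write $\tau$ for the intent together with the transcript, and $P^\sigma_\theta$ for its law. We use $P^b_\theta,\mathbb E^b_\theta$ for the logger $\pi_b$ and $P'_\theta,\mathbb E'_\theta$ for the target $\pi'$.

**Conversation-level reward.** The reward is a known function $R(\tau)\in[0,1]$. A user's rating can be treated as a last reply. For a population $G$ on $\Theta$, put
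$$F(\theta)=\mathbb E'_\theta R,\qquad V(G)=\int F\,dG,\qquad P^\sigma_G=\int P^\sigma_\theta\,dG.$$

**Logs and the problem.** We observe $n$ independent conversations from $P^b_G$ and estimate $V(G)$. Intents are logged, as in Anonymous (2026), but traits are not. The family $(p_\theta)$ is known. Nothing is assumed about $G$.

**Information.** Let $\ell(\theta;x,u)=\log p_\theta(u\mid x)$. The Fisher information in one reply and in the first $t$ replies is
$$\mathcal I(\theta;x)=\sum_u p_\theta(u\mid x)\,\nabla\ell\,\nabla\ell^\top,\qquad I_t(\theta)=\sum_{s\le t}\mathcal I(\theta;x_s).$$
Fix $\beta\in(0,1/2]$. An event is *typical* if its probability is at least $1-e^{-T^\beta}$. An assistant $\sigma$ is *steady at $\theta$ with rate $J$*, a symmetric matrix, if the event $\max_{t\le T}\|I_t(\theta)-tJ\|\le T^{1-\beta}$ is typical under $P_\theta^\sigma$.

## 3 Related Work

**Dialogue and partially observed OPE.** Jiang et al. (2021) evaluate dialogue systems by distribution correction. Marginalised and doubly robust estimators avoid cumulative ratios when a Markov state is observed (Xie et al., 2019; Kallus & Uehara, 2020). With hidden state, off-policy evaluation (OPE) can be exponentially hard in the horizon (Zhang & Jiang, 2025; Jajoo, 2026). Hu & Wager (2023) obtain polynomial rates whose exponent depends on overlap and mixing time, but a fixed trait never mixes. The closest OPE result is that of Kwon et al. (2024) for latent MDPs with a constant number $m$ of types. It uses coverage of tuples of up to $2m-1$ state–action pairs under interventions on the logger, and it allows short horizons and general transitions. We assume more regularity and obtain a sharp exponent with no restriction on the number of types.

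**Hidden heterogeneity and deconvolution.** Averaging over unknown individual effects is a central problem for panel data. Bonhomme et al. (2024) construct moments that are orthogonal to any chosen order, and Beyhum et al. (2026) approximately invert the mixture operator. Our last correction stage is in the same spirit. A correction of fixed order helps when the averaged function varies slowly on the scale $T^{-1/2}$ of the estimation error, whereas $F$ can change by a constant on that scale.

In an exactly Gaussian model, our exponent is the familiar one for deconvolving a supersmooth function (Butucea & Tsybakov, 2008). Spectral truncation and oscillating alternatives come from that literature. Related extrapolation problems are studied by Polyanskiy & Wu (2019) and Axelrod et al. (2022). We show that the Gaussian exponent holds for adaptive, non-Gaussian conversations, at accuracies far beyond the reach of a normal approximation. To our knowledge, this characterisation of OPE by an information ratio is new.

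## 4 Method: Signed-Persona Evaluation

**Problem and key insight.** Suppose a logged conversation were a measurement $X\sim\mathcal N(v,1)$ of a rescaled trait $v$, and a target conversation were a measurement with variance $1/C$. The value would then put weight about $e^{-\omega^2/(2C)}$ on the wave $e^{i\omega v}$, which has the unbiased estimate $e^{i\omega X+\omega^2/2}$. Keeping the frequencies $\omega^2\le2CL$ gives bias $e^{-L}$ and sampling error $e^{(C-1)L}/\sqrt n$. These balance at $n^{-1/(2C)}$.

This heuristic needs the law of $X$ to precision $n^{-1/2}$. A normal approximation is accurate only to a power of $1/T$, and $T$ may be polylogarithmic in $n$. We therefore build the estimator from exact martingale identities.

**Splitting a conversation.** Given an accuracy parameter $L$, set
$$t_0=\lfloor T/L\rfloor,\quad N=\lceil L^2\rceil,\quad M=\lfloor T/(LN)\rfloor,\quad t_1=T-NM,\quad \alpha=(t_1-t_0)/T.$$
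The first $t_0$ turns locate the user. The middle turns, a fraction $\alpha\ge1-2/L$ of the total, do the main estimation. The last turns form $N$ blocks of length $M$ and remove the remaining bias.

**Local chart.** Let $\theta_0\in\Theta$ maximise the likelihood of the first $t_0$ replies, and let $\hat J=I_{t_0}(\theta_0)/t_0$. If $\hat J$ has an eigenvalue below $\kappa/2$, with $\kappa$ from Assumption 5.2, the conversation contributes zero. Otherwise put $A=\hat J^{-1/2}$ and
$$\theta(v)=\theta_0+Av/\sqrt T,\qquad s_t(u)=A^\top\nabla\ell(\theta_0;x_t,u)/\sqrt T.$$
Here $v$ ranges over the complex polydisc $\mathbb D=\{\|v\|_\infty\le L^5\}$, and $\|\cdot\|_{\mathbb D}$ is the supremum norm on it.

**Estimating one wave.** Take a real frequency $\omega$ and a holomorphic multiplier $\chi$. Define
$$\mu_t(v)=\sum_u p_{\theta(v)}(u\mid x_t)\,s_t(u),\qquad m_t(v)=\sum_u p_{\theta(v)}(u\mid x_t)\,e^{i\omega\cdot s_t(u)/\alpha},$$
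$$Q_0(v)=\chi(v)\,e^{i\omega\cdot v}\prod_{t_0<t\le t_1}\frac{e^{i\omega\cdot s_t(u_t)/\alpha}}{m_t(v)}.\tag{1}$$
At the true $v$, this has mean $\chi(v)e^{i\omega\cdot v}$. It still depends weakly on the unknown $v$, and each block shrinks that dependence. Write $Q(v)=Q(0)+v\cdot DQ(v)$, where
$$(DQ)_l(v)=\big[Q(v_1,\dots,v_l,0,\dots,0)-Q(v_1,\dots,v_{l-1},0,\dots,0)\big]/v_l .$$
For $j=1,\dots,N$, set
$$Y_j(v)=v+\frac TM\sum_{t\in\text{block }j}\big(s_t(u_t)-\mu_t(v)\big),\qquad Q_j=Y_j\cdot DQ_{j-1}.\tag{2}$$
Two clipping rules are applied as the recursion runs. We reset $Q_0$ to zero if $\|Q_0\|_{\mathbb D}>4e^{\|\omega\|^2/(2\alpha)}$. We reset $Q_j$ to zero if $\sup_{\mathbb D}\|Y_j\|_1>L^5/6$. The wave estimate is $Z(\omega,\chi)=\sum_{j=0}^NQ_j(0)$.

**The estimator.** Let $\Lambda=L^8$, $c=C+1/L$ and $\Omega=\sqrt{2cL}$. For a simulated target conversation $\tau'$, let $f(\tau')=R(\tau')$ if its information satisfies $A^\top I_T(\theta_0)A\preceq cT\,\mathrm{Id}$, and let $f(\tau')=0$ otherwise. With $\varphi$ uniform on $[0,2\pi]^d$ and trigonometric functions applied coordinatewise, put
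$$g(\varphi)=\mathbb E'_{\theta(\Lambda\sin\varphi)}f,\qquad \hat g(k)=\mathbb E_\varphi\big[g(\varphi)e^{-ik\cdot\varphi}\big],\qquad \chi_k(v)=e^{ik\cdot(\arcsin(v/\Lambda)-v/\Lambda)}.$$
The contribution of the logged conversation is
$$\psi(\tau)=\operatorname{Re}\sum_{k\in\mathbb Z^d,\ \|k\|\le\Lambda\Omega}\hat g(k)\,Z(k/\Lambda,\chi_k).\tag{3}$$
Equivalently, we run the target against simulated users near $\theta_0$ and average the rewards with signed weights. The logger's probabilities never appear.

**Algorithm 1** Signed-persona evaluation

1. **Input:** logs $\tau_1,\dots,\tau_n$, target $\pi'$, user model $(p_\theta)$, constants $C$ and $\kappa$.
2. Set $L=(\log n)/(2C)$.
3. For each log, fit the chart and compute the wave estimates by (1) and (2).
4. Combine them with the simulated coefficients by (3).
5. **Return:** $\hat V=\frac1n\sum_j\psi(\tau_j)$ and the interval given by (4).

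## 5 THEORY

Complete proofs are in Section A. The thresholds $L_0$ and $n_0$ depend only on $d$, the diameter of $\Theta$ and the constants $\rho,B,\kappa,\beta,C$. They do not depend on $T$, $G$, $R$ or the size of the reply space.

**Assumption 5.1** (Analytic user model). Let $U\subset\mathbb C^d$ be the open $\rho$-neighbourhood of $\Theta$. For real $\theta\in U$, $p_\theta(\cdot\mid x)$ is a probability distribution whose support does not depend on $\theta$. For every $x$ and every $u$ in that support, $\ell(\cdot\,;x,u)$ extends holomorphically to $U$ with $\|\nabla\ell\|\le B$.

This includes any history-dependent base model steered by bounded features, $p_\theta(u\mid x)\propto p_0(u\mid x)e^{\theta\cdot\phi(x,u)}$.

**Assumption 5.2** (Informative logs). At each $\theta\in\Theta$, the logger is steady with rate $J_b(\theta)\succeq\kappa\,\mathrm{Id}$, where $\kappa>0$. Moreover, it is typical under $P^b_\theta$ that
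$$\sum_{s\le t}\mathrm{KL}\big(p_\theta(\cdot\mid x_s)\,\|\,p_{\theta'}(\cdot\mid x_s)\big)\ge\kappa t\|\theta-\theta'\|^2\quad\text{for all }\theta'\in\Theta,\ T^{1-\beta/2}\le t\le T.$$

**Assumption 5.3** (Information coverage). For some $C\ge1$ and each $\theta\in\Theta$, the event $I_T(\theta)\preceq CT\,J_b(\theta)+T^{1-\beta}\mathrm{Id}$ is typical under $P'_\theta$.

The target need not be steady. It may stop adaptively and use utterances that the logger never produces.

**Theorem 5.4** (Bias and range). *Under Assumptions 5.1–5.3, let $L\ge L_0$ and $T^\beta\ge L^{16}$. Then, for every conversation and every $\theta\in\Theta$,*
$$|\psi|\le L^{9d}e^{(C-1)L},\qquad |\mathbb E^b_\theta\psi-F(\theta)|\le L^{9d}e^{-L}.$$

**Theorem 5.5** (Rate and valid intervals). *Under Assumptions 5.1–5.3, let $n\ge n_0$ and $T^\beta\ge(\log n)^{16}$. For every population $G$, reward $R$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
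$$|\hat V-V(G)|\le\Big(1+\sqrt{2\log(2/\delta)}\Big)(\log n)^{9d}\,n^{-1/(2C)}.\tag{4}$$

The interval accounts for bias and for every fitted quantity. A union bound gives simultaneous intervals for a finite list of candidates.

**Theorem 5.6** (Matching lower bound). *Let Assumption 5.1 hold. Suppose both assistants are steady at an interior point $\theta_*$ of $\Theta$, with rates $J_b\succeq\kappa\,\mathrm{Id}$ and $J'$, and that $C=\lambda_{\max}(J_b^{-1}J')\ge1$. Let $T^\beta\ge(\log n)^{16}$ and $n\ge n_0$, where $n_0$ may also depend on the distance from $\theta_*$ to the boundary. Then there are a reward and two populations such that, under one of the two, any given estimator has error at least*
$$n^{-1/(2C)}(\log n)^{-2}$$
*with probability at least $1/4$. The estimator may know the user model and both assistants.*

*Proof sketch.* The two populations differ by an oscillation of frequency $\omega$. A contour shift shows that the logs damp it by $e^{-\omega^2/2}$, which hides it from $n$ conversations when $\omega^2\approx\log n$. The wave estimate of Section 4, computed on a *target* conversation, supplies a bounded reward that retains about $e^{-\omega^2/(2C)}$ of it. □

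Suppose that Assumptions 5.1 and 5.2 hold and the target is steady at every trait. Then Assumption 5.3 holds with $C=\sup_\theta\lambda_{\max}(J_b(\theta)^{-1}J'(\theta))$, provided this is at least one. If the supremum is attained in the interior, the two bounds agree up to logarithmic factors.

**Corollary 5.7** (What matching the logs certifies). *Under Assumptions 5.1–5.3, let populations $G,\tilde G$ satisfy $\mathrm{TV}(P^b_G,P^b_{\tilde G})\le\varepsilon$. If $L=C^{-1}\log(1/\varepsilon)\ge L_0$ and $T^\beta\ge L^{16}$, then*
$$\mathrm{TV}(P'_G,P'_{\tilde G})\le4L^{9d}\,\varepsilon^{1/C}.$$
*In the setting of Theorem 5.6, the exponent $1/C$ cannot be increased.*

Thus a simulated population that matches the real logs also matches real target conversations, with a quantified loss. Within our model, this bounds the unknown total-variation term in the calibration transfer inequality of Anonymous (2026, Theorem C.3).

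## 6 Examples

**Populations of MDPs.** Let replies be states in a finite set $\mathcal S$ with $|\mathcal S|\ge2$, and let utterances be acts in a finite set. Fix $0<p_{\min}<1/|\mathcal S|$. Each user has their own transition kernel, which is arbitrary except that its entries are at least $p_{\min}$. No fitted simulator is needed here, since the trait is the whole kernel. For a stationary policy $\sigma$, let $d^\sigma_\theta(s,a)$ be the stationary state–act law for user $\theta$. Define the minimax error as the infimum of those $e$ such that, for each reward, some estimator has error at most $e$ with probability at least $4/5$ under every $G$.

**Corollary 6.1** (The occupancy ratio is the exponent). *Fix stationary policies $\pi_b$ and $\pi'$, with $\pi_b$ positive on every act, and let*
$$W=\max_{\theta,s,a}\ d^{\pi'}_\theta(s,a)\big/d^{\pi_b}_\theta(s,a).$$
*As $n\to\infty$, uniformly over $T\ge(\log n)^{64}$, the minimax error is $n^{-1/(2W)+o(1)}$. In the same range, (4) holds for every history-dependent target with $C=1/\min_{\theta,s,a}d_\theta^{\pi_b}(s,a)$.*

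In a single MDP, the occupancy ratio changes only the constant in front of $n^{-1/2}$ (Kallus & Uehara, 2020). In an unrestricted population, it changes the rate.

**Asking and then voting.** The hard reward can be ordinary task success. Let $z\in\{-1,1\}$ be uniform and $\Theta=[-\frac12,\frac12]$. When asked, the user answers $z$ with probability $(1+\theta)/2$ and $-z$ otherwise. Any other utterance gets a fixed reply. The logger asks independently with probability $1/C$ on each turn. The target asks on all $T$ turns, with $T$ odd. The reward is one if the majority answer equals $z$ and zero otherwise.

**Theorem 6.2** (Majority vote). *In this example, fix $C\ge1$ and let $n\ge n_0$ and $T\ge(\log n)^{64}$. Then (4) holds. Every estimator has error at least $n^{-1/(2C)}(\log n)^{-4}$ with probability at least $1/4$ under some population.*

Here propensities are known, per-turn ratios are at most $C$, and intents are labelled. If traits were labelled too, averaging $F(\theta_j)$ would give the rate $n^{-1/2}$.

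**Limitations.** The user model must be correct, including on utterances absent from the logs, and $C$ must be supplied. Steadiness excludes logs that commonly end early at random times. The dimension is fixed, the powers of $\log n$ are not optimised, and $n_0$ is not explicit. The theorems therefore give no numerical guarantee for the twelve-turn testbed of Anonymous (2026). The lower bound needs some condition on the horizon, because with overlap and fixed $T$, importance sampling eventually attains $n^{-1/2}$. Particular rewards can be easier than the worst case. We treat expectations under the user model as computable and report no experiments.

## 7 Conclusion

When users differ in hidden ways, a log is useful to the extent that it reveals those differences. For long conversations with an analytic user model and steady assistants, the ratio of Fisher information gives the exact exponent of the evaluation error. This suggests choosing logging assistants for what their questions reveal about users. Finding the exponent for loggers that stop adaptively remains open.

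## A Proofs

The letter $K$ and the notation $O(\cdot)$ denote constants that depend only on the quantities listed in Section 5. Their values may change between lines. We take $L$ sufficiently large and use $\sqrt T\ge T^\beta\ge L^{16}$ throughout. Dot products are bilinear, and $\mathcal F_t$ is the record through turn $t$.

We use Azuma's inequality in its Hilbert-space form (Pinelis, 1994, Theorem 3.5). A sum of $m$ martingale differences, each of norm at most $a$, has norm at least $s$ with probability at most $2e^{-s^2/(2ma^2)}$.

### A.1 Local expansions

By Cauchy's estimates, the first three derivatives of $\ell$ are bounded on the $\rho/2$-neighbourhood of $\Theta$. All parameters in the expansions below lie there. Since $|p_\zeta|\le Kp_\theta$ for $\zeta\in U$ and $\theta\in\Theta$, sums over replies converge uniformly. The identity theorem gives $\sum_up_\zeta(u\mid x)=1$ on $U$. At real parameters, it follows that the score has mean zero and $\mathcal I=-\mathbb E\nabla^2\ell$. Also, $\mathcal I$ is bounded and Lipschitz in $\theta$, uniformly in $x$.

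A *chart* is any map $\theta(v)=\theta_0+Av/\sqrt T$ with $\theta_0\in\Theta$ and $A$ a real $d\times d'$ matrix, where $d'\le d$ and $\|A\|\le K$. Definitions (1) and (2) apply to any chart. Let $\Gamma_t=A^\top\mathcal I(\theta_0;x_t)A/T$, the covariance of $s_t$ under $p_{\theta_0}$. We have $\|s_t\|\le K/\sqrt T$, and on $\mathbb D$,
$$p_{\theta(v)}/p_{\theta_0}=1+v\cdot s_t+O(L^{10}/T).$$
Hence
$$\mu_t(v)=\Gamma_tv+O(L^{10}T^{-3/2}),\qquad \sum_up_{\theta(v)}\,s_ts_t^\top=\Gamma_t+O(L^5T^{-3/2}).\tag{5}$$
Let $\|\omega\|^2\le KL$ and $\xi=\omega/\alpha$. Expand $e^{i\xi\cdot s_t}$ to second order, and use (5) and $\sum_up_{\theta(v)}=1$. This gives $|m_t-1|\le KL^{10}/T$, so $m_t$ has no zero on $\mathbb D$, and
$$\log m_t(v)=i\xi\cdot\Gamma_tv-\tfrac12\,\xi\cdot\Gamma_t\xi+O(L^{15}T^{-3/2}).\tag{6}$$

### A.2 Estimating a wave

**Lemma A.1.** *Let any assistant converse with user $\theta$, and let the chart be $\mathcal F_{t_0}$-measurable. Suppose $\|\omega\|^2\le KL$, and $\chi$ is holomorphic near $\mathbb D$ with $\|\chi\|_{\mathbb D}\le2$. Then $Z=Z(\omega,\chi)$ always satisfies $|Z|\le Ke^{\|\omega\|^2/2}$. Define*
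$$\mathcal B=\Big\{\max_t\|A^\top I_t(\theta_0)A-t\,\mathrm{Id}\|>TL^{-10}\Big\},\qquad p=P(\mathcal B\mid\mathcal F_{t_0}).$$
*Whenever $\theta=\theta(v_*)$ for a real $v_*$ with $\|v_*\|\le L^3$,*
$$\big|\mathbb E[Z\mid\mathcal F_{t_0}]-\chi(v_*)e^{i\omega\cdot v_*}\big|\le e^{KL}\big(e^{-L^2}+\sqrt p\big).$$

*Proof.* Condition on $\mathcal F_{t_0}$ throughout.

*Range.* Each $(DQ)_l$ is holomorphic, and the maximum principle in $v_l$ gives $\|(DQ)_l\|_{\mathbb D}\le2L^{-5}\|Q\|_{\mathbb D}$. The clipping rules therefore ensure
$$\|Q_j\|_{\mathbb D}\le4\cdot3^{-j}e^{\|\omega\|^2/(2\alpha)}\le K3^{-j}e^{\|\omega\|^2/2},\tag{7}$$
where we used $\alpha\ge1-2/L$. Summing over $j$ bounds $Z$.

*Middle turns.* At $v_*$, each factor of the product in (1) has conditional mean one given $x_t$. Before clipping, $Q_0(v_*)$ thus has mean $\chi(v_*)e^{i\omega\cdot v_*}$. Also $\operatorname{Re}m_t(v_*)\ge1-KL/T$, so $|Q_0(v_*)|\le e^{KL}$ always.

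Outside $\mathcal B$, the matrices $\Gamma_t$ of the middle turns sum to $\alpha\,\mathrm{Id}+O(L^{-10})$. Summing (6) gives, uniformly on $\mathbb D$,
$$\sum_{t_0<t\le t_1}\log m_t(v)=i\omega\cdot v-\frac{\|\omega\|^2}{2\alpha}+O(1/L).$$
So $Q_0$ is clipped only on $\mathcal B$, and clipping changes its mean at $v_*$ by at most $e^{KL}p$.

*Blocks.* The vector $Y_j(v_*)-v_*$ is a sum of $M$ martingale differences of norm at most $K\sqrt T/M$, and $T/M\le3L^3$. Consequently,
$$\mathbb E\|Y_j(v_*)\|_1^2\le L^{10},\qquad P\big(\|Y_j(v_*)\|_1>L^4\big)\le e^{-L^4}.$$
Outside $\mathcal B$, we have $\frac TM\sum_{t\in\text{block }j}\Gamma_t=\mathrm{Id}+O(L^{-7})$. By (5), $Y_j(v)-Y_j(v_*)=O(1)$ on $\mathbb D$ in that case. Block $j$ is therefore clipped with probability at most $p+e^{-L^4}$.

The function $Q_{j-1}$ is determined before block $j$. Without clipping, the conditional mean of $Q_j(v_*)$ would be $v_*\cdot DQ_{j-1}(v_*)=Q_{j-1}(v_*)-Q_{j-1}(0)$. By Cauchy–Schwarz and (7),
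$$\mathbb EQ_{j-1}(0)=\mathbb EQ_{j-1}(v_*)-\mathbb EQ_j(v_*)+O\big(e^{KL}(p+e^{-L^4})^{1/2}\big).$$
Sum over $j\le N$. Up to these $N$ errors, $\mathbb EZ$ equals $\mathbb EQ_0(v_*)+\mathbb E[Q_N(0)-Q_N(v_*)]$. By (7), the last term has modulus at most $e^{KL}3^{-L^2}$. □

### A.3 The target has few frequencies

**Lemma A.2.** *For any chart with $d'=d$, and $\omega=k/\Lambda$,*
$$|\hat g(k)|\le Ke^{-\|\omega\|^2/(2c)}\ \text{ if }\|\omega\|\le\Omega,\qquad\sum_{\|k\|>\Lambda\Omega}|\hat g(k)|\le KL^{8.5d}e^{-L}.$$

*Proof.* Write a complex parameter as $\zeta=\theta_1+iy$. Taylor's formula gives $\operatorname{Re}[\ell(\zeta)-\ell(\theta_1)]=-\frac12y\cdot\nabla^2\ell(\theta_1)y+O(\|y\|^3)$. Therefore
$$\nu(x):=\sum_u|p_\zeta(u\mid x)|\le\exp\Big(\tfrac12\,y\cdot\mathcal I(\theta_0;x)y+K\|y\|^2\|\zeta-\theta_0\|\Big).$$
Take $\zeta=\theta(v)$ with $v=\Lambda\sin(\varphi-i\eta)$, where $\eta$ is real and $\Lambda\|\eta\|\le L$. Then $\|\operatorname{Im}v\|^2\le\Lambda^2\|\eta\|^2+1$. Over $T$ turns, the remainder terms sum to $O(L^2\Lambda/\sqrt T)=O(1)$.

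The sum $\sum_\tau f(\tau)|P'_\zeta(\tau)|$ is the expectation of $f\prod_t\nu(x_t)$ when $\pi'$ converses with a user whose reply law is $|p_\zeta|/\nu$. Wherever $f\ne0$, the information cap gives $y\cdot I_T(\theta_0)y\le c\|\operatorname{Im}v\|^2$. Thus
$$|g(\varphi-i\eta)|\le Ke^{c\Lambda^2\|\eta\|^2/2}.$$
The function $g$ is periodic and holomorphic in this region. Shifting the contour gives
$$|\hat g(k)|\le K\exp\big(-\omega\cdot\Lambda\eta+c\|\Lambda\eta\|^2/2\big).$$
If $\|\omega\|\le\Omega$, choose $\Lambda\eta=\omega/c$ to get the first claim. Otherwise choose $\Lambda\eta=\Omega\omega/(c\|\omega\|)$, which gives $|\hat g(k)|\le Ke^{-L\|\omega\|/\Omega}$. For $j\ge1$, at most $Kj^dL^{8.5d}$ lattice points satisfy $\|k\|\le(j+1)\Lambda\Omega$. Summing over the shells $j\Omega<\|\omega\|\le(j+1)\Omega$ proves the second claim. □

### A.4 Locating the user

**Lemma A.3.** *Under Assumptions 5.1 and 5.2, the $\mathcal F_{t_0}$-measurable event*
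$$\mathcal G=\big\{\|\theta_0-\theta\|\le KL^2/\sqrt T,\ \ \|\hat J-J_b(\theta)\|\le KL^{-14}\big\}$$
*has $P^b_\theta$-probability at least $1-3e^{-L^3}$.*

*Proof.* Consider
$$\Xi(\zeta)=\sum_{t\le t_0}\Big(\nabla\ell(\zeta;x_t,u_t)-\mathbb E_\theta[\nabla\ell(\zeta;x_t,u_t)\mid x_t]\Big).$$
This is a sum of bounded martingale differences in the Hilbert space of square-integrable functions on $U$. With probability at least $1-2e^{-L^3}$, its norm is at most $K\sqrt{t_0}L^{3/2}$. Since $\Xi$ is holomorphic, the mean-value property on balls of radius $\rho$ gives the same bound for $\sup_\Theta\|\Xi\|$.

The likelihood at $\theta_0$ is at least that at $\theta$, and $t_0\ge T^{1-\beta/2}$. Integrate $\Xi$ along the segment from $\theta$ to $\theta_0$. On the typical event of Assumption 5.2, this gives
$$\kappa t_0\|\theta_0-\theta\|^2\le\sum_{t\le t_0}\mathrm{KL}\big(p_\theta(\cdot\mid x_t)\,\|\,p_{\theta_0}(\cdot\mid x_t)\big)\le K\sqrt{t_0}L^{3/2}\|\theta_0-\theta\|,$$
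which is the first bound. On the steadiness event, the Lipschitz property gives $\|\hat J-J_b(\theta)\|\le K\|\theta_0-\theta\|+T^{1-\beta}/t_0\le KL^{-14}$. The two typical events fail with total probability at most $2e^{-L^{16}}$. □

### A.5 Proofs of Theorems 5.4 and 5.5

*Range.* If $\hat J\succeq(\kappa/2)\mathrm{Id}$, then $\|A\|\le K$, and otherwise $\psi=0$. For $\|k\|\le\Lambda\Omega$, the exponent in $\chi_k$ is $O(\|k\|(L^5/\Lambda)^3)=O(L^{-1/2})$ on $\mathbb D$. Hence $\|\chi_k\|_{\mathbb D}\le2$. Lemmas A.1 and A.2 give
$$|\psi|\le KL^{8.5d}e^{\Omega^2(1-1/c)/2}=KL^{8.5d}e^{(c-1)L}\le L^{9d}e^{(C-1)L}.$$

*Bias.* The complement of $\mathcal G$ contributes at most $e^{KL-L^3}$. On $\mathcal G$, the Lipschitz property of $\mathcal I$ and the definition $A=\hat J^{-1/2}$ have three consequences.

1. The true trait is $\theta(v_*)$ with $\|v_*\|\le KL^2\le L^3$.
2. If the steadiness event also occurs, then $\|I_t(\theta_0)-t\hat J\|\le KTL^{-14}$ for all $t$. So $\mathbb E[1_{\mathcal G}\,p]=P^b_\theta(\mathcal G\cap\mathcal B)\le e^{-T^\beta}$.
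3. A target conversation in the typical event of Assumption 5.3 satisfies $A^\top I_T(\theta_0)A\preceq(C+KL^{-14})T\,\mathrm{Id}\preceq cT\,\mathrm{Id}$. So $|\mathbb E'_\theta f-F(\theta)|\le e^{-T^\beta}$.

Put $\varphi_*=\arcsin(v_*/\Lambda)$. Then $g(\varphi_*)=\mathbb E'_\theta f$ and $\chi_k(v_*)e^{ik\cdot v_*/\Lambda}=e^{ik\cdot\varphi_*}$. On $\mathcal G$, Lemma A.1 gives
$$\mathbb E^b_\theta[\psi\mid\mathcal F_{t_0}]=\operatorname{Re}\sum_{\|k\|\le\Lambda\Omega}\hat g(k)e^{ik\cdot\varphi_*}+O\big(e^{KL}(e^{-L^2}+\sqrt p)\big).$$
By Lemma A.2, the sum is $g(\varphi_*)+O(L^{8.5d}e^{-L})$. Take expectations and use $\mathbb E[1_{\mathcal G}\sqrt p]\le e^{-T^\beta/2}$. The total bias is at most $KL^{8.5d}e^{-L}\le L^{9d}e^{-L}$, which proves Theorem 5.4.

For Theorem 5.5, integrate the bias bound over $G$. By Hoeffding's inequality, $\hat V$ is within $\|\psi\|_\infty\sqrt{2\log(2/\delta)/n}$ of its mean with probability at least $1-\delta$. With $L=(\log n)/(2C)$, both $e^{-L}$ and $e^{(C-1)L}/\sqrt n$ equal $n^{-1/(2C)}$. □

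### A.6 Proofs of Theorem 5.6 and Corollary 5.7

For the lower bound, let $L=\log n$ and $\lambda=L^2$. Choose $w$ with $w\cdot J_bw=1$ and $w\cdot J'w=C$, and use the chart $\theta(v)=\theta_*+wv/\sqrt T$. For large $n$, it maps $[-\lambda,\lambda]$ into $\Theta$. Choose a positive integer $k$ such that $\omega=k/\lambda$ satisfies
$$L+\log L\le\omega^2\le L+\log L+1.$$
Both parities of $k$ are available. For a phase $\gamma$, let $G_\pm$ be the law of $\theta(\lambda\sin\varphi)$ when $\varphi$ has density $1\pm\cos(k\varphi-\gamma)$ relative to the uniform law.

For real $|v|\le\lambda$, the likelihood ratio of one reply has second moment at most $1+Kv^2/T$ under $\theta_*$. For any assistant and event, Cauchy–Schwarz therefore gives
$$P^\sigma_{\theta(v)}(E)\le\big(e^{KL^4}P^\sigma_{\theta_*}(E)\big)^{1/2}.\tag{8}$$

**Lemma A.4.** *For every phase, $H^2:=\sum_\tau\big(P^b_{G_+}(\tau)^{1/2}-P^b_{G_-}(\tau)^{1/2}\big)^2\le1/(4n)$.*

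*Proof.* Write $P^b_{G_\pm}=\bar P\pm\Delta$, where, with $v=\lambda\sin\varphi$,
$$\bar P=\mathbb E_\varphi P^b_{\theta(v)},\qquad\Delta=\mathbb E_\varphi\big[P^b_{\theta(v)}\cos(k\varphi-\gamma)\big].$$
Then $|\Delta|\le\bar P$ and $H^2\le2\sum_\tau\Delta^2/\bar P$. Let
$$X=\sum_{t\le T}s_t(u_t),\qquad S=\frac1T\sum_{t\le T}w\cdot\nabla^2\ell(\theta_*;x_t,u_t)w.$$
Let $\mathcal E$ be the event that $|\sum_t\Gamma_t-1|\le L^{-10}$ and $|S+1|\le L^{-5}$. The variable $S+\sum_t\Gamma_t$ is a sum of $T$ martingale differences of size $O(1/T)$. Steadiness and Azuma's inequality give $P^b_{\theta_*}(\mathcal E^c)\le2e^{-L^{16}}$. By (8), $\bar P(\mathcal E^c)\le e^{-L^4}$.

On $\mathcal E$, Taylor's formula gives, for complex $|v'|\le2\lambda$,
$$P^b_{\theta(v')}(\tau)=P^b_{\theta_*}(\tau)\exp\big(v'X-v'^2/2+O(1)\big).$$
Take $v'=\lambda\sin(\varphi-i\omega/\lambda)=a+ib$. Then $|a-v|\le K\omega^2/\lambda\le1$ and $b^2\le\omega^2+1$. Hence
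$$\operatorname{Re}(v'X-v'^2/2)-(vX-v^2/2)\le(a-v)(X-v)+b^2/2\le|X-v|+(\omega^2+1)/2.$$
Now $|\Delta(\tau)|$ is at most the modulus of the $k$-th Fourier coefficient of $\varphi\mapsto P^b_{\theta(v)}(\tau)$. Shifting the contour by $-i\omega/\lambda$ contributes a factor $e^{-\omega^2}$. So, on $\mathcal E$,
$$|\Delta(\tau)|\le Ke^{-\omega^2/2}\,\mathbb E_\varphi\big[e^{|X-v|}P^b_{\theta(v)}(\tau)\big].$$
By Cauchy–Schwarz,
$$\sum_{\tau\in\mathcal E}\Delta^2/\bar P\le Ke^{-\omega^2}\sup_{|v|\le\lambda}\mathbb E^b_{\theta(v)}\big[e^{2|X-v|}1_{\mathcal E}\big].$$
Under $\theta(v)$, the variable $X-\sum_t\mu_t(v)$ is a sum of $T$ martingale differences of size $O(T^{-1/2})$. By (5), $\sum_t\mu_t(v)=v+O(1)$ on $\mathcal E$. Azuma's inequality therefore bounds the supremum by $K$. It follows that $H^2\le K/(nL)+2e^{-L^4}\le1/(4n)$. □

Squared Hellinger distance is subadditive over products, and $\mathrm{TV}\le H$. The two laws of $n$ logs are thus within total variation $1/2$. By Le Cam's two-point argument, any estimator has error at least $|V(G_+)-V(G_-)|/2$ with probability at least $1/4$ under one of the populations.

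*A separating reward.* Take $k$ even and $\gamma=0$. Apply Lemma A.1 to the target, with the fixed chart $(\theta_*,w/\sqrt C)$, frequency $\omega/\sqrt C$ and $\chi=1$. In this chart, user $\theta(v)$ has coordinate $\sqrt Cv$, of size at most $L^3$. Steadiness of the target and (8) give $P'_{\theta(v)}(\mathcal B)\le e^{-L^4}$. We obtain a statistic $Z$ with
$$|Z|\le Z_{\max}:=Ke^{\omega^2/(2C)},\qquad\mathbb E'_{\theta(v)}Z=e^{i\omega v}+O(e^{KL-L^2})\quad(|v|\le\lambda).$$
Set $R=(1+\operatorname{Re}Z/Z_{\max})/2$. Then
$$V(G_+)-V(G_-)=Z_{\max}^{-1}\Big(\mathbb E_\varphi[\cos(k\sin\varphi)\cos k\varphi]+O(e^{KL-L^2})\Big).$$
For even $k$, the expectation is the Bessel value $\mathsf J_k(k)$. Cauchy's formula states that $k^{1/3}\mathsf J_k(k)$ converges to a positive constant (Watson, 1944, §8.2). Here $k\asymp L^{5/2}$ and $Z_{\max}\le Kn^{1/(2C)}\sqrt L$. The gap is therefore at least $n^{-1/(2C)}L^{-4/3}/K$, which exceeds $2n^{-1/(2C)}L^{-2}$. This proves Theorem 5.6. □

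*Corollary 5.7.* With $L$ as in that corollary, apply Theorem 5.4 to the indicator of any event. Its target probabilities under $G$ and $\tilde G$ differ by at most
$$2L^{9d}e^{-L}+2\varepsilon L^{9d}e^{(C-1)L}=4L^{9d}\varepsilon^{1/C}.$$
For sharpness, the populations $G_\pm$ are within total variation $n^{-1/2}$ under the logger, but at least $n^{-1/(2C)}(\log n)^{-2}$ apart under the target. □

### A.7 Proof of Corollary 6.1

Parametrise a kernel by omitting one probability from each row. The set $\Theta$ is then a convex polytope with nonempty interior. Assumption 5.1 holds because each $\ell$ is the logarithm of an affine function that is at least $p_{\min}$ on $\Theta$.

Let $N_t(s,a)$ count visits. The matrix $I_t(\theta)$ is block diagonal. Its $(s,a)$ block is $N_t(s,a)$ times a multinomial information matrix, whose eigenvalues lie in $[1,K]$.

Under a stationary policy $\sigma$, the state–act chain satisfies Doeblin's condition with constant $|\mathcal S|p_{\min}$. The Poisson equation for each indicator function therefore has a bounded solution. Hence $N_t(s,a)-t\,d^\sigma_\theta(s,a)$ is a martingale with bounded increments plus a bounded term. Azuma's inequality and a union bound show that, for large $T$, both policies are steady with $\beta=1/4$.

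The occupancies $d^{\pi_b}_\theta$ are bounded below. So typically $N_t(s,a)\ge t/K$ for all $t\ge T^{7/8}$, and Pinsker's inequality gives the rest of Assumption 5.2. The block structure gives
$$\lambda_{\max}\big(J_b(\theta)^{-1}J'(\theta)\big)=\max_{s,a}\ d^{\pi'}_\theta(s,a)/d^{\pi_b}_\theta(s,a)\ \ge1.$$
Theorem 5.5 thus applies with $C=W$. The displayed ratio is continuous in $\theta$, so Theorem 5.6 applies at interior points where it is arbitrarily close to $W$. Finally, $N_T(s,a)\le T$ for every target, which gives Assumption 5.3 with $C=1/\min d^{\pi_b}_\theta(s,a)$. □

### A.8 Proof of Theorem 6.2

Each question carries information $1/(1-\theta^2)$. Hoeffding's and Pinsker's inequalities verify the assumptions with $\beta=1/4$ and $J'=CJ_b$. This gives (4).

For the lower bound, use Lemma A.4 with $\theta_*=0$, $w=\sqrt C$, $k$ odd and densities $1\pm\sin k\varphi$. Write $T=2m+1$ and $q=\lambda\sqrt{C/T}$, so that $\theta=q\sin\varphi$. Differentiating the binomial tail gives
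$$F'(\theta)=a_T(1-\theta^2)^m,\qquad a_T=\tfrac T2\tbinom{2m}{m}4^{-m}\asymp\sqrt T.$$
Integration by parts yields
$$V(G_+)-V(G_-)=\frac{2a_Tq}{k}\,\mathbb E_\varphi\Big[\cos\varphi\,\big(1-\tfrac{q^2}2+\tfrac{q^2}2\cos2\varphi\big)^m\cos k\varphi\Big].$$
The prefactor is of order $1/\omega$. By Fourier inversion, the expectation equals $P(\epsilon_0+2\sum_{l=1}^{r}\epsilon_l=k)$, where the $\epsilon_l$ are independent uniform signs and $r\sim\mathrm{Bin}(m,q^2/2)$ is independent of them.

By Chebyshev's inequality, $r=\frac14C\lambda^2(1+O(1/\lambda))$ with probability at least $3/4$. For each such $r$, one of the two integers $j=(k\pm1)/2$ has the parity of $r$. Stirling's formula gives
$$P\Big(\sum_{l=1}^r\epsilon_l=j\Big)\ge\frac1{K\sqrt r}\exp\Big(-\frac{j^2}{2r}-\frac{j^4}{r^3}\Big)\ge\frac{e^{-\omega^2/(2C)}}{K\lambda}.$$
The sign $\epsilon_0$ takes the required value with probability $1/2$. The gap is therefore at least
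$$\frac{e^{-\omega^2/(2C)}}{K\lambda\omega}\ \ge\ \frac{n^{-1/(2C)}}{KL^3}\ \ge\ \frac{2n^{-1/(2C)}}{L^4}.$$
The two-point argument after Lemma A.4 completes the proof. □
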